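\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{\Large Consistent Inverse Learning on Banach Spaces:\\ An Exact Criterion and the Necessity of Reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract} We determine when the solution of a linear equation $Au=g$ on a Banach space can be recovered from noisy values of $g$ at random points. The distribution of the points, called the design, is unknown. We prove that a separable Banach space is reflexive if and only if every injective operator with bounded evaluations admits an estimator that is consistent under all designs identifying the solution. On every separable non-reflexive space there is a compact operator for which all estimators fail, both in norm and in Bregman distance. If the design is known, reflexivity is replaced by quasi-reflexivity. For a single operator whose evaluation functionals form a convex set, consistency is possible exactly when the space is the dual of their closed span. Tikhonov regularization then converges without any source or capacity condition. We also give a necessary and sufficient condition for an arbitrary family of designs. Fourier inversion in $L^1$ turns out to be solvable for each identifying design, but not by a method that is independent of the design.

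\medskip
\noindent\textbf{Keywords:} Inverse problem $\cdot$ Statistical learning $\cdot$ Universal consistency $\cdot$ Reflexive Banach space $\cdot$ Regularization

\section{Introduction}

Let $A:B_1\to B_2$ be an injective bounded linear operator between Banach spaces. The first question about the equation $Au=g$ is whether $u$ can be approximated at all when the error in $g$ tends to zero. For deterministic errors the answer is classical. Vinokurov, Petunin and Plichko \cite{VPP} showed that, for separable $B_1$, a convergent regularization exists if and only if the range of $A^*$ is norming. By a theorem of Davis and Lindenstrauss \cite{DL}, this holds for all injective $A$ exactly when $B_1$ is quasi-reflexive, that is, of finite codimension in $B_1^{**}$.

In inverse learning, $Au$ is a function on a space $X$, observed with noise at points drawn from an unknown distribution $\nu$. Optimal rates are known in Hilbert spaces \cite{BM} and for $\ell^1$ regularization \cite{RBHR}. Rates for other convex penalties are given in \cite{BBHR,JR1}. Consistency is proved in \cite{CSV} for reflexive spaces with additional geometric properties, and weak* convergence of regularized learning is studied in \cite{Ye}.

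Joseph and Rajan \cite{JR} proposed a theory for arbitrary Banach spaces, without reflexivity or covering numbers. They assume that evaluations are bounded, that the sublevel sets of the penalty are compact in a suitable topology, and that the approximation error decays polynomially. They measure the error by a Bregman distance. Their bounds are obtained by applying Hoeffding's inequality to a function that depends on the sample, so we do not rely on them.

All these works give sufficient conditions for a particular method. We settle the question behind \cite{JR}: on which Banach spaces, and for which operators, is inverse learning possible by any method? There are three answers.
\begin{enumerate}
\item The compactness that \cite{JR} uses to obtain minimizers already implies consistency. If the evaluation functionals form a convex set, it is also necessary for the consistency of any estimator (Theorem \ref{thm2}).
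\item Among separable spaces, every problem is solvable with unknown design exactly on the reflexive ones (Corollary \ref{cor1}). Passing from the norm to the Bregman distance does not help. With known design, the class is that of the quasi-reflexive spaces (Corollary \ref{cor2}).
\item For an arbitrary family of designs, recovery in norm is possible exactly when one number, the norming constant of the design, can be bounded from the unlabelled points (Theorem \ref{thm3}).
\end{enumerate}

The statement for a known design is the statistical counterpart of \cite{VPP}. The main new feature is an obstruction caused by the unknown design. Each design may have a finite norming constant while these constants are unbounded near every design, and then no estimator can adapt to them.

Several tools are borrowed. Topological conditions for the existence of consistent estimators and tests go back to Le Cam and Schwartz \cite{LS} and to Dembo and Peres \cite{DP}. The norming constant is the reciprocal of Dixmier's characteristic \cite{Dix}. The penalty \eqref{kadec} follows the idea of Kadec's renorming (see \cite{DJ}), and one step of the proof of Theorem \ref{thm3} is Lepskii's selection rule \cite{Lep}.

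Section \ref{sec2} describes the model and the assumptions. The results are stated in Section \ref{sec3} and proved in Section \ref{sec4}. Section \ref{sec5} works out two examples, and Section \ref{sec6} concludes.

\section{Problem setting}\label{sec2}

Let $B_1\neq\{0\}$ be a real Banach space and $X$ a metric space. Let $A$ be an injective linear map from $B_1$ to the real functions on $X$. We call $S_x(u)=(Au)(x)$ the \emph{sensor} at $x$, and put
\[
\Sigma=\{S_x:x\in X\},\qquad F=\overline{\spn}\,\Sigma\subseteq B_1^* .
\]
Assumption (A1) below is in force throughout.

Fix $M>0$ and $p>1$. The data $z=\{(x_i,y_i)\}_{i=1}^m$ are i.i.d.\ with law $\rho$ on $Z=X\times[-M,M]$. The marginal $\nu$ of $\rho$ on $X$ is the \emph{design}. Set
\[
\E_\rho(u)=\int_Z|y-(Au)(x)|^p\,d\rho,\qquad \E_z(u)=\frac1m\sum_{i=1}^m|y_i-(Au)(x_i)|^p .
\]
A design is \emph{identifying} if $Au=0$ $\nu$-a.e.\ implies $u=0$. We call $\rho$ \emph{admissible} if its design is identifying and $\E_\rho$ has a minimizer $u_\rho\in B_1$. Since $L^p(\rho)$ is uniformly convex, $u_\rho$ is then unique, and
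\begin{equation}\label{uc}
\E_\rho(u_n)\to\E_\rho(u_\rho)\quad\Longrightarrow\quad Au_n\to Au_\rho\ \text{ in }L^1(\nu).
\end{equation}

A \emph{penalty} is a continuous convex function $\Omega:B_1\to\mathbb R$ with bounded sublevel sets. It is \emph{superlinear} if $\Omega(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. We use the Tikhonov functional $T_z=\E_z+\lambda_m\Omega$ with the data-driven parameter
\begin{equation}\label{lambda}
\lambda_m=\big(r_m+m^{-1/4}\big)^{1/2},\qquad r_m=\mathbb E_\varepsilon\Big\|\frac1m\sum_{i=1}^m\varepsilon_iS_{x_i}\Big\|_{B_1^*},
\end{equation}
where the $\varepsilon_i$ are independent random signs. Minimizers need not exist, so a \emph{regularized solution} is any $u_m$ with $T_z(u_m)\le\inf T_z+\lambda_m^2$. If $u_m$ is an exact minimizer, then, as in \cite{JR},
\begin{equation}\label{xi}
\xi_m:=-\lambda_m^{-1}\nabla\E_z(u_m)\in\partial\Omega(u_m)\cap\spn\{S_{x_1},\dots,S_{x_m}\}.
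\end{equation}

\subsection{Definitions and basic results}

\begin{dfn}[Bregman distance]
For $\xi\in\partial\Omega(v)$, put $D_\Omega^\xi(u,v)=\Omega(u)-\Omega(v)-\xi(u-v)$.
\end{dfn}

\begin{dfn}[Total and norming sets]
For $G\subseteq B_1^*$, put
\[
|u|_G=\sup\{f(u):f\in\spn G,\ \|f\|\le1\}.
\]
The set $G$ is total if $|\cdot|_G$ is a norm. It is norming if this norm is equivalent to $\|\cdot\|$.
\end{dfn}

The theorem of \cite{DL} states that $B_1^*$ has a total subspace that is not norming if and only if $\dim B_1^{**}/B_1=\infty$. We also use Mazur's theorem \cite{Ph}: in a separable Banach space the \emph{smooth points}, at which the norm is G\^ateaux differentiable, are dense.

\begin{dfn}[Relaxation and norming constant]
For a design $\nu$ and a penalty $\Omega$, put
\[
\Omega_\nu(u)=\inf\Big\{\liminf_n\Omega(u_n):Au_n\to Au\text{ in }L^1(\nu)\Big\}.
\]
For $\Omega=\|\cdot\|$ we write $|u|_\nu$. The norming constant of $\nu$ is
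\[
C(\nu)=\sup\{\|u\|:|u|_\nu\le1\}\in[1,\infty].
\]
\end{dfn}

\begin{dfn}[Consistency]\label{cons}
We consider three error measures $d(a,u)$:
\begin{itemize}
\item the norm error $\|a-u\|$, with $a\in B_1$;
\item the Bregman distance $D^\xi_\Omega(u,v)$, with $a=(v,\xi)$ and $\xi\in\partial\Omega(v)$;
\item the error $|a-f(u)|$ for a fixed $f\in B_1^*$, with $a\in\mathbb R$.
\end{itemize}
An estimator is a sequence of maps $\hat a_m$ on $Z^m$ such that each $d(\hat a_m,u)$ is measurable. It is consistent on a family $\N$ of identifying designs if $d(\hat a_m,u_\rho)\to0$ in probability for every admissible $\rho$ with design in $\N$. It is universally consistent if this holds for the family of all identifying designs.
\end{dfn}

An estimator may depend on $A$, $p$, $M$ and $\N$. A known design corresponds to $\N=\{\nu\}$.

If $B_1$ is separable, we fix a dense sequence $(v_j)$ and weights $a_j>0$ with $\sum a_j(1+\|v_j\|)<\infty$. Every equivalent norm $N$ then gives a penalty
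\begin{equation}\label{kadec}
\Omega^N(u)=\sum_{j\ge1}a_jN(u-v_j).
\end{equation}

\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] Each $Au$ is a Borel function, and there is $k<\infty$ with $\|S_x\|_{B_1^*}\le k$ for all $x\in X$.
\end{enumerate}
The next two conditions are assumed only where stated. A linear functional on a subspace of $B_1^*$ is \emph{represented} if it has the form $f\mapsto f(u)$ with $u\in B_1$.
\begin{enumerate}
\item[(S)] The set $\Sigma$ is norm separable.
\item[(K)] Every bounded linear functional on $F$ is represented. In other words, $B_1$ is canonically isomorphic to $F^*$.
\end{enumerate}

Condition (S) holds if $X$ is countable, if $B_1^*$ is separable, or if $A$ is compact for the supremum norm. It allows non-separable domains such as spaces of measures.

Let $\tau$ be the weak topology induced on $B_1$ by $\Sigma$. Lemma \ref{lemK} shows that (K) holds exactly when some penalty has $\tau$-compact sublevel sets. This is the compactness supplied by (B1)--(B3) of \cite{JR} when the auxiliary topology there is a vector topology.

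\medskip
\noindent\textbf{Remark.} Under (S) the Tikhonov method is measurable. The norm of $F$ is a supremum over countably many $u$, so $x\mapsto S_x$ is Borel. Next, $T_z(u)$ is continuous in $((S_{x_i}),(y_i),\lambda_m)$, which ranges over a separable metric space. Hence $\inf T_z$ can be taken over a fixed countable set, and regularized solutions can be chosen measurably. For exact minimizers, strict convexity shows that the fitted values and $\Omega(u_m)$ are the limits of the corresponding quantities along any minimizing sequence. Thus $D_\Omega^{\xi_m}(u,u_m)$ is measurable too.

\section{Main results}\label{sec3}

The first theorem identifies the limit of Tikhonov regularization, whether or not the method is consistent.

\begin{theorem}\label{thm1}
Assume (S). Let $\Omega$ be a penalty and let $\rho$ be admissible with design $\nu$. Almost surely, every sequence of regularized solutions is bounded and satisfies
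\[
Au_m\to Au_\rho\ \text{ in }L^1(\nu),\qquad \Omega(u_m)\to\Omega_\nu(u_\rho).
\]
On the same event the following hold.
\begin{enumerate}
\item[(i)] If the $u_m$ are exact minimizers, then $D_\Omega^{\xi_m}(u_\rho,u_m)\to\Omega(u_\rho)-\Omega_\nu(u_\rho)$.
\item[(ii)] If $B_1$ is separable and $\Omega=\Omega^N$ for an equivalent norm with $N_\nu=N$, then $\|u_m-u_\rho\|\to0$.
\end{enumerate}
\end{theorem}

The next theorem is a dichotomy for a given operator.

\begin{theorem}\label{thm2}
Suppose that $B_1$ or $\Sigma$ is separable.
\begin{enumerate}
\item[(i)] Let (K) hold and let $\Omega$ be a penalty with $\tau$-compact sublevel sets. Then $T_z$ has minimizers $u_m$, and for every admissible $\rho$, almost surely,
\[
D_\Omega^{\xi_m}(u_\rho,u_m)\to0,\qquad f(u_m)\to f(u_\rho)\quad\text{for all }f\in F .
\]
With $N=|\cdot|_F$, one may take the superlinear penalty $N^2$. If $B_1$ is separable, one may also take $\Omega^N$, and then $\|u_m-u_\rho\|\to0$ almost surely.
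\item[(ii)] Let (K) fail and let $\Sigma$ be convex. Then no estimator is universally consistent in norm, or in the Bregman distance of any superlinear penalty. Moreover, for some $f\in F$ the single number $f(u_\rho)$ has no universally consistent estimator.
\end{enumerate}
\end{theorem}

The set $\Sigma$ is convex in linear regression with covariates ranging over a convex set. It also becomes convex whenever weighted averages of point values are allowed as measurements, and this does not change $F$. The spaces $c_0$, $C[0,1]$ and $L^1[0,1]$ are not isomorphic to dual spaces, so on them (K) fails for every operator.

\begin{corollary}\label{cor1}
Let $B_1$ be separable.
\begin{enumerate}
\item[(i)] If $B_1$ is reflexive, Tikhonov regularization with the fixed penalty $\Omega^{\|\cdot\|}$ converges in norm almost surely, for every $A$ and every admissible $\rho$.
\item[(ii)] If $B_1$ is not reflexive, there is an injective compact operator $A:B_1\to c_0$, with $X=\mathbb N$, that has no universally consistent estimator. This holds for the norm error, for the Bregman distance of $\Omega=\|\cdot\|$, and for the Bregman distance of every superlinear penalty.
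\end{enumerate}
\end{corollary}

We now drop the convexity of $\Sigma$ and allow any prior information about the design.

\begin{theorem}\label{thm3}
Let $B_1$ be separable, assume (S), and let $\N$ be any family of identifying designs. The following are equivalent.
\begin{enumerate}
\item[(a)] Some estimator is consistent in norm on $\N$.
\item[(b)] There are measurable functions $c_m:X^m\to[1,\infty)$ such that, for every $\nu\in\N$, almost surely
\[
C(\nu)\le\liminf_m c_m(x_1,\dots,x_m)\le\limsup_m c_m(x_1,\dots,x_m)<\infty .
\]
\item[(c)] Some estimator converges in norm almost surely for every admissible $\rho$ with design in $\N$.
\end{enumerate}
If $X$ is countable, they are also equivalent to the following.
\begin{enumerate}
\item[(d)] The family $\N$ is a countable union of subfamilies, relatively closed in total variation, on each of which $C(\nu)$ is bounded.
\end{enumerate}
\end{theorem}

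\begin{corollary}\label{cor2}
Let $B_1$ be separable.
\begin{enumerate}
\item[(i)] Under (S), a known identifying design $\nu$ admits a norm consistent estimator if and only if $C(\nu)<\infty$. In that case Tikhonov regularization with $\Omega^{|\cdot|_\nu}$ is one.
\item[(ii)] Such an estimator exists for every $A$ and every known identifying design if and only if $B_1$ is quasi-reflexive.
\end{enumerate}
\end{corollary}

\section{Proofs}\label{sec4}

Lemmas \ref{lemdual}--\ref{lemdev} prepare the convergence results. Lemma \ref{lemhide} isolates a configuration of sensors that defeats every estimator, and Lemma \ref{lembuild} constructs it.

Under (S), let $F_\nu$ be the closed span of the support of the law of $S_x$, where $x$ has law $\nu$. Then $S_x\in F_\nu$ for $\nu$-a.e.\ $x$, and $\nu$ is identifying exactly when $F_\nu$ is total.

\begin{lemma}\label{lemdual}
Assume (S).
\begin{enumerate}
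\item[(a)] If $(u_n)$ is bounded and $Au_n\to Au$ in $L^1(\nu)$, then $f(u_n)\to f(u)$ for all $f\in F_\nu$.
\item[(b)] We have $|u|_\nu=|u|_{F_\nu}$. In particular, $|Au|\le k|u|_\nu$ holds $\nu$-a.e.
\item[(c)] If $C(\nu)<\infty$, then $N=|\cdot|_\nu$ is an equivalent norm with $N_\nu=N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\varphi\in L^\infty(\nu)$, the Bochner integral $f_\varphi=\int\varphi(x)S_x\,d\nu$ belongs to $F_\nu$. Let $g$ be in the support of the law of $S_x$, and let $\varphi$ be the normalized indicator of $\{x:\|S_x-g\|<\epsilon\}$. Then $\|f_\varphi-g\|\le\epsilon$. So the $f_\varphi$ form a dense subspace of $F_\nu$. Assertion (a) is clear for them and follows in general by density.

Part (a) gives $|u|_{F_\nu}\le|u|_\nu$. Now let $t>|u|_{F_\nu}$. If $Au$ were outside the $L^1(\nu)$ closure of $\{Av:\|v\|\le t\}$, separation would give $\varphi$ with $f_\varphi(u)>t\|f_\varphi\|$, which is impossible. Hence $|u|_\nu\le t$, and (b) follows.

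For (c), part (b) expresses $N$ as a supremum of elements of $F_\nu$. Since $N$ is equivalent to the norm, only bounded sequences matter in the definition of $N_\nu$. Apply (a).
\end{proof}

\begin{lemma}\label{lemK}
Condition (K) holds if and only if some penalty has $\tau$-compact sublevel sets. In that case $N=|\cdot|_F$ is an equivalent norm with $\tau$-compact closed balls. Every penalty with $\tau$-compact sublevel sets satisfies $\Omega_\nu=\Omega$ for all identifying $\nu$.
\end{lemma}

\begin{proof}
Under (K), the canonical map $B_1\to F^*$ is a bounded bijection, hence an isomorphism. So $N$ is an equivalent norm, and its closed balls are $\tau$-compact by the Banach--Alaoglu theorem.

Conversely, some sublevel set of a penalty contains a ball. If the sublevel sets are $\tau$-compact, the unit ball therefore lies in a $\tau$-compact set. Let $\zeta\in F^*$ have norm at most one. By the Hahn--Banach and Goldstine theorems, some net in the unit ball of $B_1$ converges to $\zeta$ pointwise on $F$. A $\tau$-cluster point of this net agrees with $\zeta$ on $\Sigma$, hence on $F$.

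Finally, suppose that $\Omega(u_n)\le c$ and $Au_n\to Au$ in $L^1(\nu)$. Pass to a subsequence that converges a.e., and let $u'$ be a $\tau$-cluster point of it. Then $\Omega(u')\le c$ and $Au'=Au$ a.e., so $u'=u$. This gives $\Omega_\nu\ge\Omega$, and the reverse inequality is trivial.
\end{proof}

\begin{lemma}\label{lemdev}
Assume (S), and put $\Delta_m(R)=\sup_{\|u\|\le R}|\E_z(u)-\E_\rho(u)|$. Almost surely, $\lambda_m\to0$ and $\Delta_m(R)=O(\lambda_m^2)$ for every $R$.
\end{lemma}

\begin{proof}
The ball is separable and metrizable for pointwise convergence on $F$, so the supremum can be taken over a countable set. The law of large numbers in the separable space $F$ gives $\mathbb Er_m\to0$.

On $[-kR,kR]$, the map $t\mapsto|y-t|^p-|y|^p$ vanishes at zero and is Lipschitz with constant $L=p(M+kR)^{p-1}$. Symmetrization and contraction \cite{LT} give
\[
\mathbb E\Delta_m(R)\le4LR\,\mathbb Er_m+M^pm^{-1/2}.
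\]
Changing one observation changes $r_m$ and $\Delta_m(R)$ by $O(1/m)$. By the bounded differences inequality, each deviates from its mean by more than $m^{-1/4}$ with probability at most $2e^{-c\sqrt m}$, where $c>0$ does not depend on $m$. Apply the Borel--Cantelli lemma for each integer $R$.
\end{proof}

All lower bounds use one family of distributions. Let $U_0$ be the open ball of radius $M/(2k)$ about zero. For $|u|_\nu<M/(2k)$, let $\rho_{\nu,u}$ be the law of $(x,(Au)(x)+\eta)$, where $x$ has law $\nu$ and $\eta$ is independent and uniform on $[-M/2,M/2]$. By Lemma \ref{lemdual}(b), this is a law on $Z$. If $\nu$ is identifying, it is admissible with minimizer $u$.

Writing $\TV$ for the largest difference in the probability of an event, we have
\begin{equation}\label{tv}
\TV(\rho^m_{\nu,u},\rho^m_{\nu,u'})\le\frac mM\|A(u-u')\|_{L^1(\nu)}\le\frac{mk}M|u-u'|_\nu .
\end{equation}
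For $u\in U_0$ we also have $\TV(\rho^m_{\nu,u},\rho^m_{\nu',u})\le m\,\TV(\nu,\nu')$. The definition of $|\cdot|_\nu$ and \eqref{tv} give the following property.

\begin{enumerate}
\item[$(*)$] Suppose that the open ball $B(u_0,r)$ lies in $U_0$ and that $|w|_\nu<r$. Then, for each $m$, the law $\rho^m_{\nu,u_0+w}$ is a total variation limit of laws $\rho^m_{\nu,u'}$ with $u'\in B(u_0,r)$.
\end{enumerate}
Here $\|w\|$ may be arbitrarily large.

We say that a countable set $\Sigma_*\subseteq B_1^*$ \emph{hides} a set $W\subseteq B_1\setminus\{0\}$ if, for every finite $\Sigma_0\subseteq\Sigma_*$, there is $w\in W$ with
\begin{equation}\label{hide}
\inf\big\{|w|_{\Sigma_1}:\Sigma_0\subseteq\Sigma_1\subseteq\Sigma_*,\ \Sigma_1\text{ total}\big\}=0 .
\end{equation}
In particular, $\Sigma_*$ is then total.

\begin{lemma}\label{lemhide}
Suppose that a countable set $\Sigma_*\subseteq\Sigma$ hides $W$. Then there is no universally consistent estimator for any of the following error measures:
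\begin{enumerate}
\item[(a)] the norm error;
\item[(b)] $|a-f(u)|$, if $f(w)\ne0$ for all $w\in W$;
\item[(c)] the Bregman distance of a superlinear penalty;
\item[(d)] the Bregman distance of the norm, if all points of $W$ are smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict $X$ to one point for each element of $\Sigma_*$, so that (S) holds. The designs then form a complete metric space $\mathcal P$ under $\TV$. Those with full support form a dense $G_\delta$ set, and they are identifying. Choose $\epsilon>0$ and an open ball $U\subseteq U_0$ on which $\|u\|>2\epsilon$. Suppose that $\hat a_m$ is universally consistent.

\emph{Step 1: uniform accuracy on an open set.} The function
\[
e_m(\nu,u)=\rho^m_{\nu,u}\{d(\hat a_m,u)>\epsilon\}
\]
is lower semicontinuous on $\mathcal P\times U$. This follows from the continuity of the laws in $\TV$, the continuity of $d(a,\cdot)$, and Fatou's lemma. By consistency, the closed sets $\{\sup_{m\ge n}e_m\le1/4\}$, $n\ge1$, cover a dense $G_\delta$ subset of $\mathcal P\times U$. By Baire's theorem, one of them contains a product $O\times B(u_0,r)$, with $O$ open and nonempty. Fix the corresponding $n$. The set $O$ contains a design with finite support $\Sigma_0$. Take $w$ as in \eqref{hide}.

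\emph{Step 2: one answer fits two distant solutions.} Let $t\in\mathbb R$ and $0<r'\le r$. Choose a total set $\Sigma_1$ between $\Sigma_0$ and $\Sigma_*$ with $|tw|_{\Sigma_1}<r'$. Some $\nu\in O$ has support exactly $\Sigma_1$. This design is identifying, and $|tw|_\nu<r'$.

By consistency at $\rho_{\nu,u_0+tw}$, there is $m\ge n$ with $e_m(\nu,u_0+tw)\le1/4$. By $(*)$, there is $u'\in B(u_0,r')$ with $\TV(\rho^m_{\nu,u'},\rho^m_{\nu,u_0+tw})\le1/4$. Step 1 gives $e_m(\nu,u')\le1/4$. Hence some value $a$ of $\hat a_m$ satisfies
\begin{equation}\label{two}
d(a,u')\le\epsilon,\qquad d(a,u_0+tw)\le\epsilon .
\end{equation}

\emph{Step 3: the contradiction.} In cases (a) and (b), use the triangle inequality and let $r'\to0$. This gives $\|tw\|\le2\epsilon$ or $|f(tw)|\le2\epsilon$, respectively, for all $t$. Both are impossible.

In cases (c) and (d), $d(a,\cdot)$ is $\Omega$ minus an affine minorant of $\Omega$. Adding the inequalities \eqref{two} gives
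\[
\Omega(u')+\Omega(u_0+tw)-2\,\Omega\big((u'+u_0+tw)/2\big)\le2\epsilon .
\]
Let $r'\to0$. Then $\psi(t)=\Omega(u_0+tw)$ satisfies
\begin{equation}\label{gap}
\psi(0)+\psi(t)-2\psi(t/2)\le2\epsilon\qquad(t\in\mathbb R).
\end{equation}
Iteration gives $\psi(2^j)=O(2^j)$, which contradicts superlinearity.

In case (d), let $\phi$ be the derivative of the norm at $w$. The left side of \eqref{gap} equals $\|u_0\|+\|u_0+tw\|-\|2u_0+tw\|$, which tends to $\|u_0\|\mp\phi(u_0)$ as $t\to\pm\infty$. So $\|u_0\|\le2\epsilon$, contrary to the choice of $U$.
\end{proof}

\begin{lemma}\label{lembuild}
Let $(g_i)$ be a total sequence in $B_1^*$ with linear span $V$. Suppose that some bounded functional $\zeta$ on $V$ is not represented. For each $n$, let $w_n\in B_1$ satisfy $g_i(w_n)=0$ for $i\le n$, and suppose that $g_i(w_n)$ takes both positive and negative values as $i$ varies. Then some countable subset of the convex hull of $(g_i)$ hides $\{w_n:n\ge1\}$.
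\end{lemma}

\begin{proof}
Put $V_n=\spn\{g_1,\dots,g_n\}$. Since $V_n$ is finite-dimensional, some $z_n\in B_1$ agrees with $\zeta$ on $V_n$. For $l\in\mathbb N$, define
\[
\eta_{n,l}(f)=f(w_n)-\frac{\zeta(f)-f(z_n)}l\quad(f\in V),\qquad H_{n,l}=\ker\eta_{n,l}.
\]
Then $V_n\subseteq H_{n,l}$, and
\begin{equation}\label{small}
|w_n|_{H_{n,l}}\le(\|\zeta\|+\|z_n\|)/l .
\end{equation}

The subspace $H_{n,l}$ is total. Indeed, an element $u$ that it annihilates agrees on $V$ with a multiple of $\eta_{n,l}$. Since $\eta_{n,l}$ is not represented, this multiple is zero. As $V$ is total, $u=0$.

For all $l$ beyond some $l_n$, there are terms $g_+,g_-$ of the sequence with $\eta_{n,l}(g_+)>0>\eta_{n,l}(g_-)$. For each $i$, the segment from $g_i$ to one of $g_\pm$ contains a point $h_i\in H_{n,l}$ that gives positive weight to $g_i$. The points $h_i$, together with $g_+$, span $V$. Therefore the set $\Lambda_{n,l}=\{h_i:i\ge1\}$ spans the hyperplane $H_{n,l}$.

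Let $\Sigma_*$ be the union of the $\Lambda_{n,l}$ over all $n$ and $l\ge l_n$. A finite set $\Sigma_0\subseteq\Sigma_*$ lies in some $V_n$. Then $\Sigma_0\cup\Lambda_{n,l}$ spans $H_{n,l}$, and \eqref{small} gives \eqref{hide}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
We work on the event of Lemma \ref{lemdev}, intersected with the event that all $S_{x_i}$ lie in $F_\nu$. Put $\omega=\Omega_\nu(u_\rho)$, which is finite because a penalty is bounded below. Choose $R$ so that the ball of radius $R$ contains $u_\rho$ and $\{\Omega\le\omega+1\}$. Write $\lambda=\lambda_m$ and $\Delta=\Delta_m(R)$, and let $m$ be large.

By the definition of $\omega$, there is $u'$ with
\[
\Omega(u')\le\omega+\lambda,\qquad \E_\rho(u')\le\E_\rho(u_\rho)+\lambda^2 .
\]
Every $u$ on the segment from $u'$ to $u_m$ satisfies $T_z(u)\le T_z(u')+\lambda^2$, by convexity. If in addition $\Omega(u)\le\omega+1$, then
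\begin{equation}\label{basic}
\E_\rho(u)-\E_\rho(u_\rho)+\lambda\Omega(u)\le\lambda\omega+3\lambda^2+2\Delta=\lambda\omega+O(\lambda^2).
\end{equation}
So $\Omega$ cannot take the value $\omega+1$ on this segment. By continuity it stays below that value, and \eqref{basic} holds for $u=u_m$.

Consequently $(u_m)$ is bounded, $\limsup\Omega(u_m)\le\omega$, and $\E_\rho(u_m)\to\E_\rho(u_\rho)$. By \eqref{uc}, $Au_m\to Au_\rho$ in $L^1(\nu)$. This in turn gives $\liminf\Omega(u_m)\ge\omega$.

(i) The affine function $\ell_m(u)=\Omega(u_m)+\xi_m(u-u_m)$ lies below $\Omega$, and $\xi_m\in F_\nu$ by \eqref{xi}. Lemma \ref{lemdual}(a) therefore gives $\ell_m(u_\rho)\le\omega$. On the other hand, convexity of $\E_z$ gives
\[
\lambda\,\xi_m(u_\rho-u_m)\ge\E_z(u_m)-\E_z(u_\rho)\ge-2\Delta .
\]
So $\ell_m(u_\rho)\ge\Omega(u_m)-O(\lambda)$, and $\ell_m(u_\rho)\to\omega$. The Bregman distance equals $\Omega(u_\rho)-\ell_m(u_\rho)$, which proves (i).

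(ii) Since $N_\nu=N$, we have $\liminf_mN(u_m-v_j)\ge N(u_\rho-v_j)$ for every $j$. Also $\limsup_m\Omega^N(u_m)\le\Omega^N(u_\rho)$. Applying Fatou's lemma to all terms of \eqref{kadec} except the $j$th, we obtain $N(u_m-v_j)\to N(u_\rho-v_j)$. Hence
\[
\limsup_mN(u_m-u_\rho)\le2\inf_jN(u_\rho-v_j)=0 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
(i) Condition (S) holds in either case: if $B_1\cong F^*$ is separable, so is $F$. Minimizers exist because $\E_z$ is nonnegative and $\tau$-continuous, and the sublevel sets of $\Omega$ are $\tau$-compact.

Let $\nu$ be identifying. A bounded functional on $F$ that vanishes on $F_\nu$ is represented by some $u$, and $u=0$ because $F_\nu$ is total. Hence $F_\nu=F$ and $|\cdot|_\nu=N$. The limits now follow from Theorem \ref{thm1} and Lemmas \ref{lemdual} and \ref{lemK}. The penalties $N^2$ and $\Omega^N$ qualify because they are $\tau$-lower semicontinuous and their sublevel sets lie in closed balls of $N$.

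(ii) Let $\zeta\in F^*$ be a functional that is not represented. Either separability assumption gives a total sequence in $\Sigma$. At most one $u\in B_1$ agrees with $\zeta$ on this sequence. If there is one, add a sensor on which $u$ and $\zeta$ differ. We obtain a total sequence $(g_i)\subseteq\Sigma$ such that $\zeta$ is not represented on its span $V$.

The space $V$ is infinite-dimensional, since functionals on finite-dimensional subspaces are represented. As $V$ has countable dimension and $F$ is complete, there is $f\in F\setminus V$. For each $n$, choose $g_i,g_j$ linearly independent modulo $V_n=\spn\{g_1,\dots,g_n\}$. Then $f,g_i,g_j$ are independent modulo $V_n$. So there is $w_n$, annihilated by $V_n$, with
\[
f(w_n)=g_i(w_n)=1,\qquad g_j(w_n)=-1 .
\]
By Lemma \ref{lembuild} and the convexity of $\Sigma$, a countable subset of $\Sigma$ hides $\{w_n\}$. Apply Lemma \ref{lemhide}(a)--(c).
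\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
(i) For reflexive $B_1$, the only closed total subspace of $B_1^*$ is $B_1^*$ itself. So (K) holds with $|\cdot|_F=\|\cdot\|$, and Theorem \ref{thm2}(i) applies.

(ii) Take $\zeta\in B_1^{**}\setminus B_1$. As in the preceding proof, there is a bounded total sequence $(g_i)$ on whose span $\zeta$ is not represented. We may assume that it contains the negative of each of its terms.

Inductively, choose a nonzero $w_n$ annihilated by $g_1,\dots,g_n$ and by $h_1,\dots,h_{n-1}$. Then choose $h_n\in B_1^*$ with $h_n(w_n)=1$ and $h_n(w_j)=0$ for $j<n$. The resulting system is biorthogonal. By Mazur's theorem, there are smooth points $w_n'$ with $\sum_n\|h_n\|\,\|w_n'-w_n\|<1$. The operator
\[
Qu=u+\sum_nh_n(u)(w_n'-w_n)
\]
is invertible and maps $w_n$ to $w_n'$.

The functionals $g_i\circ Q^{-1}$ and the points $w_n'$ satisfy the hypotheses of Lemma \ref{lembuild}, with $\zeta$ replaced by $f\mapsto\zeta(f\circ Q)$. Hence a bounded sequence $(\sigma_x)_{x\in\mathbb N}$ in $B_1^*$ hides $\{w_n'\}$. Put $(Au)(x)=\sigma_x(u)/x$. This operator is injective and compact into $c_0$. Rescaling the sensors does not affect \eqref{hide}, so Lemma \ref{lemhide}(a), (c) and (d) apply.
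\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Clearly (c) implies (a).

\emph{(a) implies (d), for any $X$.} Let $\hat u_m$ be consistent on $\N$. For $m\ge n$, put
\[
q_{n,m}(\nu,u)=\rho^m_{\nu,u}\{\|\hat u_m-\hat u_n\|>1\},
\]
where $\hat u_n$ uses the first $n$ observations. Let $U=B(u_0,r)$ range over a countable base of $U_0$ consisting of open balls, and put
\[
\N_{n,U}=\{\nu\in\N:q_{n,m}(\nu,u)\le1/8\text{ for all }m\ge n\text{ and }u\in U\}.
\]
These sets are relatively closed in total variation. They also cover $\N$. Indeed, for fixed $\nu$, the relatively closed sets $\{u\in U_0:\sup_{m\ge n}q_{n,m}(\nu,u)\le1/8\}$ cover $U_0$ by consistency, and one of them has an interior point by Baire's theorem.

Let $\nu\in\N_{n,U}$ and suppose that $|w|_\nu<s:=\min\{r,M/(2nk)\}$. By $(*)$, we have $q_{n,m}(\nu,u_0+w)\le1/8$ for all $m\ge n$. Letting $m\to\infty$ and using consistency gives
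\[
\rho^n_{\nu,u_0+w}\{\|\hat u_n-u_0-w\|>2\}\le1/8 .
\]
The same holds with $w=0$. By \eqref{tv}, the two laws are within $1/2$ in total variation. So some value of $\hat u_n$ is within distance $2$ of both $u_0$ and $u_0+w$, and $\|w\|\le4$. Thus $C(\nu)\le4/s$ on $\N_{n,U}$.

\emph{(a) implies (b).} Enumerate the sets just constructed as $\N_1,\N_2,\dots$, with bounds $C_1,C_2,\ldots\in[1,\infty)$ for the norming constant. By continuity, countably many $u\in U$ suffice in their definition. Integrating out the noise, we can therefore write
\[
\N_j=\Big\{\nu\in\N:\int h_{j,l}\,d\nu^{m_{j,l}}\le1/8\text{ for all }l\ge1\Big\},
\]
with measurable functions $h_{j,l}:X^{m_{j,l}}\to[0,1]$ that do not depend on $\nu$.

Given $m$ design points, consider the pairs $j,l\le m$ with $m_{j,l}\le m^{1/4}$. Estimate each corresponding integral by an average over $\lfloor m^{3/4}\rfloor$ disjoint blocks. By Hoeffding's inequality, the probability that some error exceeds $m^{-1/4}$ is at most $2m^2\exp(-2\lfloor m^{3/4}\rfloor m^{-1/2})$, which is summable.

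Reject $j$ if one of its estimates exceeds $1/8+m^{-1/4}$, and let $\hat\jmath$ be the first index that is not rejected. Almost surely, $\hat\jmath$ eventually equals the first $j$ with $\nu\in\N_j$. Take $c_m=C_{\hat\jmath}$.

\emph{(d) implies (b), for countable $X$.} Let the subfamilies be $\N_j$, with bounds $C_j$. By Scheff\'e's lemma, the distance $\sup_x|\nu\{x\}-\nu'\{x\}|$ induces the total variation topology on the designs. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical design is almost surely eventually within $m^{-1/4}$ of $\nu$ in this distance. Let $\hat\jmath$ be the first $j$ for which it is within $m^{-1/4}$ of $\N_j$, or $1$ if there is none. Again $\hat\jmath$ eventually equals the first $j$ with $\nu\in\N_j$, and we take $c_m=C_{\hat\jmath}$.

\emph{(b) implies (c).} For each $j$, let $u_{m,j}$ be a measurable regularized solution for the penalty $\|\cdot-v_j\|$. By Theorem \ref{thm1}, almost surely
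\begin{equation}\label{centres}
\|u_{m,j}-v_j\|\to|u_\rho-v_j|_\nu\qquad\text{for every }j .
\end{equation}
For $l\ge1$, let $b_{m,l}$ be the first $v_j$ with $j\le m$ and $\|u_{m,j}-v_j\|<2^{-l}$. Put $b_{m,l}=0$ if there is none.

Fix $l$, and take $j_0$ with $\|u_\rho-v_{j_0}\|<2^{-l}$. By \eqref{centres}, the index $j_0$ eventually qualifies. Each of the finitely many $j\le j_0$ with $|u_\rho-v_j|_\nu>2^{-l}$ eventually fails to qualify. Hence
\begin{equation}\label{level}
\|b_{m,l}-u_\rho\|\le C(\nu)2^{-l}\qquad\text{for all large }m .
\end{equation}

Let $\hat l$ be the largest $l\le m$ such that $\|b_{m,i}-b_{m,i'}\|\le4c_m2^{-i}$ whenever $i<i'\le l$. Define $\hat u_m=b_{m,\hat l}$. For fixed $L$, condition (b) and \eqref{level} show that eventually $\hat l\ge L$, and then
\[
\|\hat u_m-u_\rho\|\le\big(4c_m+C(\nu)\big)2^{-L}.
\]
Since $\limsup c_m<\infty$ and $L$ is arbitrary, $\hat u_m\to u_\rho$ almost surely.
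\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor2}}]
Part (i) follows from Theorem \ref{thm3} with $\N=\{\nu\}$, Lemma \ref{lemdual}(c) and Theorem \ref{thm1}(ii).

If $B_1$ is quasi-reflexive, then $B_1^{**}$, and hence $B_1^*$, is separable. So (S) holds. By \cite{DL}, every total $F_\nu$ is norming, and (i) applies.

Otherwise, $B_1^*$ has a total subspace that is not norming. Since $B_1$ is separable, this subspace contains a total sequence of unit vectors. Use these as sensors on $X=\mathbb N$. A design of full support is then identifying and has $C(\nu)=\infty$.
\end{proof}

\section{Illustration}\label{sec5}

\textbf{Legendre series on $\ell^1$.} The example of \cite{JR} is $Au=\sum_i\alpha_iu_i\phi_i$ on $B_1=\ell^1$. Here the $\phi_i$ are Legendre polynomials bounded by one, and $0\ne\alpha_i\to0$. The sensors form a total subset of $c_0$, so $F=c_0$ and (K) holds.

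For $\Omega=\|\cdot\|_{\ell^1}$, Theorems \ref{thm1} and \ref{thm2} give coordinatewise convergence and convergence of the norms. In $\ell^1$ these imply $\|u_m-u_\rho\|_{\ell^1}\to0$. So the $\ell^1$ method with the parameter \eqref{lambda} converges almost surely in norm under every identifying design, with no decay assumption on $u_\rho$.

\medskip
\noindent\textbf{Fourier inversion.} Let $X=\mathbb N$ and
\[
(Au)(x)=\int_0^{\pi/2}u(t)\cos(xt)\,dt .
\]
Thus we observe noisy Fourier coefficients at random frequencies. On $L^r[0,\pi/2]$ with $1<r<\infty$, Corollary \ref{cor1} provides a universally consistent estimator. The endpoint $r=1$ behaves differently.

\begin{proposition}
Let $B_1=L^1[0,\pi/2]$. Every known identifying design admits a norm consistent estimator. However, no estimator is universally consistent in norm, or in the Bregman distance of $\|\cdot\|^q$ for any $q\ge1$.
\end{proposition}

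\begin{proof}
We use the classical device of moving one zero of a Fourier transform (see \cite{Young}). For a finite signed measure $\mu$ on $[0,\pi/2]$ and real $a,x>0$, put
\[
\hat\mu(x)=\int\cos(xt)\,d\mu(t),\qquad (R_a\mu)(s)=\int_{[s,\pi/2]}\frac{\sin a(t-s)}a\,d\mu(t).
\]
The function $\hat\mu$ determines $\mu$, and $R_a\mu$ is continuous. From
\[
\cos xt-\cos at=(a^2-x^2)\int_0^t\frac{\sin a(t-s)}a\cos xs\,ds
\]
we obtain
\begin{equation}\label{div}
\hat\mu(x)-\hat\mu(a)=(a^2-x^2)\,\widehat{R_a\mu}(x).
\end{equation}

Let $\nu$ be identifying, and let $G$ be the space of measures whose transforms vanish on the support of $\nu$. Then $G\cap L^1=\{0\}$. By Lemma \ref{lemdual}(b) and duality, $|u|_\nu$ is the distance from $u$ to $G$. If $\dim G\ge2$, some nonzero $\mu\in G$ has $\hat\mu(1/2)=0$. By \eqref{div}, $R_{1/2}\mu$ would then be a nonzero element of $G\cap L^1$. So $\dim G\le1$, and $L^1+G$ is closed. The open mapping theorem gives $C(\nu)<\infty$, and Corollary \ref{cor2} applies.

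For the second assertion, suppose that $\Lambda\subseteq\mathbb N$ is a total set of frequencies and that $\hat\mu$ vanishes on $\Lambda$, where $\mu\ne0$. Let $b\in\Lambda$ and $a\in\mathbb N\setminus\Lambda$. By \eqref{div}, the measure
\begin{equation}\label{move}
\mu'=\mu+(a^2-b^2)R_b\mu
\end{equation}
has transform $(a^2-x^2)\widehat{R_b\mu}(x)$. So $\mu'$ is nonzero, and its transform vanishes on $\Lambda'=(\Lambda\setminus\{b\})\cup\{a\}$. The set $\Lambda'$ is total. Otherwise the same operation, with $a$ and $b$ interchanged, would give a nonzero integrable function whose transform vanishes on $\Lambda$.

The odd integers are total, by reflection and the uniqueness of Fourier series. The transform of the point mass $\delta_{\pi/2}$ vanishes on them. Given $n$, exchange $2n+1,2n+3,\dots,4n-1$ for $2,4,\dots,2n$, one at a time. We obtain a total set $\Lambda\supseteq\{1,\dots,2n\}$ and a measure $\mu$ whose transform vanishes on $\Lambda$. This measure is $\delta_{\pi/2}$ plus an analytic density.

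Put $b=4n+1$ and $w=R_b\mu$. The function $w$ is analytic and not identically zero. So it is nonzero a.e., and hence a smooth point of $L^1$. Now exchange $b$ for a large even number $a$. The total set $\Lambda'$ still contains $\{1,\dots,2n\}$, and \eqref{move} gives
\[
|w|_{\Lambda'}\le\frac{\|\mu\|}{a^2-b^2}\to0\qquad(a\to\infty).
\]
Thus the sensors hide a set of smooth points, and Lemma \ref{lemhide} applies.
\end{proof}

\section{Conclusion and future work}\label{sec6}

For separable Banach spaces, reflexivity is exactly the property that makes every inverse learning problem solvable without knowledge of the design. On a non-reflexive space, solvability depends on the operator. When the sensors form a convex set, either the space is the dual of their closed span and Tikhonov regularization is universally consistent, or no method is. For a general separable set of sensors and an arbitrary family of designs, Theorem \ref{thm3} decides the question.

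These results concern consistency and give no rates. A quantitative version of Theorem \ref{thm3} would describe how much accuracy is lost by not knowing the design. We also leave open the form of that theorem when (S) fails, and its extension to nonlinear operators.

\end{document}
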